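\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\mw}{\mathbf{w}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of High-Probability Generalization\\ in Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic gradient descent (D-SGD) trains a model on $m$ workers, each holding $n$ examples. Wang, Luo, Wen, Li and Sun bounded its generalization error with high probability for convex losses, using a moment inequality for weakly dependent sums. We give an elementary, self-contained proof of about two pages. Its main step simplifies a fixed-point count of Nguyen-Cung and Nguyen. It shows that a pointwise uniformly stable algorithm generalizes according to the \emph{arithmetic mean} of its stability parameters, with no factor $\log(mn)$. A linear recursion then bounds this mean for D-SGD. The resulting inequality implies the original one. It also gives the rate $\mathcal{O}(\log(1/\delta)/\sqrt{mn})$ after $T=mn$ steps of size $T^{-1/2}$, which the original theorem asserts but which does not follow from its displayed bound.
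\end{abstract}

\section{Introduction}

Algorithmic stability explains generalization through the effect of replacing one training example \citep{be02,hrs16}. It applies naturally to D-SGD, in which workers combine local gradient steps with averaging over a network \citep{no09,lian17}. Most stability results for D-SGD hold in expectation, and so say little about a single run.

\citet{wang26} obtained a guarantee for a single run. Let the loss be convex, $L$-Lipschitz, $\beta$-smooth, and bounded by $M$ at the outputs of the algorithm. Let $1-\lambda$ be the spectral gap of the network. Their main theorem (``Generalization Error of D-SGD'') states that after $T$ steps of size $\eta\le 2/\beta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\big|R(\mw^{T+1})-R_S(\mw^{T+1})\big|\lesssim M\sqrt{\frac{\log(1/\delta)}{mn}}+\varDelta\log(mn)\log(1/\delta).
\end{equation}
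Here $R$ and $R_S$ are the population and empirical risks. If $T_k$ counts the steps at which a worker draws its $k$-th example, then
\begin{equation}\label{eq:Delta}
\varDelta=2L^2\Bigg[\frac1n\sum_{k=1}^n\Big(\frac{2\eta^2\beta T}{1-\lambda}+\frac{\eta T_k}{m}\Big)^2\Bigg]^{1/2}
\le\frac{4\sqrt2L^2\eta^2\beta T}{1-\lambda}+\frac{2\sqrt2L^2\eta}{m}\Big(\frac1n\sum_{k=1}^nT_k^2\Big)^{1/2}.
\end{equation}
The theorem also asserts the rate $\mathcal{O}(1/\sqrt{mn})$ for $T=mn$ and $\eta=T^{-1/2}$.

The probabilistic part of \eqref{eq:source} is imported from \citet{fl24}, and a complete proof has to include it. The rate needs a further argument, because $\varDelta\ge4L^2\beta/(1-\lambda)$ whenever $\eta^2T=1$. This leads to our question.

\begin{tcolorbox}[colback=white,colframe=black!60]
\centering\itshape
Is there one short, elementary argument that proves both the bound \eqref{eq:source} and the rate $\mathcal{O}(\log(1/\delta)/\sqrt{mn})$?
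\end{tcolorbox}

We give such an argument. Beyond basic probability and linear algebra, it uses only the co-coercivity of the gradient of a smooth convex function.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{4.1cm}p{3.1cm}p{7.6cm}}
\hline
Reference & Stability term & Ingredients\\
\hline
\citet{fl24} & $\epsilon_{\rm rms}\log N\log\frac1\delta$ & Moment inequality for weakly dependent sums, extending \citet{bkz20}\\
\citet{nn26a} & $\epsilon_{\max}\log\frac1\delta$ & Double centering, fixed-point count, Poincar\'e and McDiarmid inequalities, two-copy transfer with recentering\\
\citet{nn26b} & $\epsilon_{\rm rms}\log\frac1\delta$ & Double centering, Hoeffding decomposition, weak-type estimate, Marcinkiewicz interpolation\\
Theorem~\ref{thm:gen} & $\bar\epsilon\log\frac1\delta$ & Fixed-point count, Jensen and Markov inequalities\\
\hline
\end{tabular}
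\caption{Routes from stability to generalization on $N$ examples. The mean, root mean square and maximum of the stability parameters satisfy $\bar\epsilon\le\epsilon_{\rm rms}\le\epsilon_{\max}$.}
\label{tab:routes}
\end{table}

\subsection{Differences and Technical Challenges}

After symmetrization, the generalization error becomes a sum $\sum_i x_ih_i(x)$ over random signs $x_i$, where each coefficient depends on all the signs. The closest earlier work is \citet{nn26a}. They interpret $\E\prod_i(1+x_ih_i(x))$ as the expected number of fixed points of a random threshold map of the cube. That idea is theirs, and we change its implementation in two ways.

First, we use logistic thresholds in place of uniform ones. The expected number of fixed points is then the exponential moment itself, up to factors $\cosh h_i$, and the $h_i$ need not be small. We apply the count directly to the symmetrized losses. There is no centering step, and therefore no centering error to estimate.

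Second, their count uses a second factorial moment, summed over all possible second fixed points under a common bound on the sensitivities. For D-SGD the sensitivities are unequal, since examples are drawn unequally often. We show by a leave-one-out argument that a given fixed point is the only one with probability at least $1/2$. This needs only the sum of the sensitivities. Table~\ref{tab:routes} compares the resulting proof with the earlier ones.

For stability, \citet{wang26} bound the consensus error of each run separately, which produces the term that does not vanish. We write the difference of the two runs as a linear recursion. It is forced only at the steps that draw the replaced example.

\subsection{Contributions}
\begin{itemize}
\item We give a short proof that pointwise uniform stability implies high-probability generalization, with stability term $8\bar\epsilon\log(4/\delta)$ (Theorem~\ref{thm:gen}).
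\item We bound the stability of D-SGD with a network term that decreases with the sample size (Theorem~\ref{thm:stab}).
\item We deduce \eqref{eq:source} without the factor $\log(mn)$, together with the rate $\mathcal{O}(\log(1/\delta)/\sqrt{mn})$, both with explicit constants (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

\subsection{Stability and Generalization of D-SGD}
\citet{rr20} studied the variant that averages after the gradient step. For the variant considered here, \citet{sun21} proved bounds in expectation with an additive consensus term, and \citet{wang26} refined their recursion. \citet{lebars24} removed that term when $\eta\le2\min_iP_{ii}/\beta$, where $P$ is the gossip matrix. This condition excludes matrices with a zero diagonal entry, and it requires $\eta\le2/(m\beta)$ for uniform averaging. \citet{zl25} obtained sharper bounds in expectation by using co-coercivity and the consensus error of the difference of two runs. Our stability argument has these two ingredients in common with theirs. It also uses the fact that a decentralized gradient step is non-expansive on the stacked iterates when the stepsize is small, which comes from the analysis of \citet{yly16}.

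\subsection{High-probability Bounds for Stable Algorithms}
For an $\epsilon$-uniformly stable algorithm on $N$ examples, the bound of \citet{be02} has stability term $\epsilon\sqrt{N\log(1/\delta)}$. \citet{fv19} reduced the dependence on $N$ to logarithmic factors, and \citet{bkz20} reached $\epsilon\log N\log(1/\delta)$ by a dyadic decomposition. \citet{fl24} introduced pointwise uniform stability and replaced $\epsilon$ by a root mean square. \citet{nn26a} removed $\log N$ in the uniform case. \citet{nn26b} did so for the root mean square and for Hilbert-valued sums. These last two papers prove general moment inequalities that we do not recover. We treat only bounded scalar losses, which is what \eqref{eq:source} concerns.

\section{Preliminaries}

Write $[N]=\{1,\dots,N\}$, and let $\|\cdot\|$ be the Euclidean norm or its operator norm. All maps are assumed measurable. The sample $S=(Z_1,\dots,Z_N)$ consists of independent draws from a distribution $\mathcal D$. For a loss $f$ and a model $\mw\in\R^d$, set
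\[
R(\mw)=\E_{Z\sim\mathcal D}f(\mw;Z),\qquad R_S(\mw)=\frac1N\sum_{i=1}^Nf(\mw;Z_i).
\]

\begin{definition}[Pointwise Uniform Stability; \citealp{fl24}]
A deterministic algorithm $\A$ is pointwise uniformly stable with parameters $\epsilon_1,\dots,\epsilon_N\ge0$ if
\[
\sup_z|f(\A(S);z)-f(\A(S');z)|\le\epsilon_i
\]
whenever $S$ and $S'$ differ only in position $i$. We write $\bar\epsilon=\frac1N\sum_i\epsilon_i$.
\end{definition}

The next theorem is proved in Appendix~\ref{app:tools}.

\begin{theorem}[Generalization via Mean Stability]\label{thm:gen}
Let $\A$ be pointwise uniformly stable, and suppose $|f(\A(S);z)|\le M$ for all $S$ and $z$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|R(\A(S))-R_S(\A(S))|\le M\sqrt{\frac{8\log(4/\delta)}{N}}+8\bar\epsilon\log(4/\delta).
\]
\end{theorem}

\subsection{Decentralized SGD}
Now let $N=mn$. We index the sample by pairs, so that $Z_{rk}$ is the $k$-th example of worker $r$ and $\epsilon_{rk}$ is its stability parameter.

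\begin{definition}[Gossip Matrix]
A gossip matrix is a symmetric matrix $P\in[0,1]^{m\times m}$ with $P\mathbf 1=\mathbf 1$ whose operator norm $\lambda$ on $\mathbf 1^\perp$ is less than $1$. For $m=1$ we set $\lambda=0$.
\end{definition}

All workers start from the same fixed point of $\R^d$. At step $t\in[T]$, worker $i$ draws an index $j_t(i)\in[n]$ and computes
\begin{equation}\label{eq:dsgd}
\mw^{t+1}(i)=\sum_{l=1}^mP_{il}\mw^t(l)-\eta\nabla f\big(\mw^t(i);Z_{i,j_t(i)}\big).
\end{equation}
We write $\mw^t=\frac1m\sum_i\mw^t(i)$, and the output is $\mw^{T+1}$. The indices are usually uniform. We assume only that the array $J=(j_t(i))$ is independent of $S$. For fixed $J$ the algorithm is deterministic. The counts $T_{rk}=|\{t\in[T]:j_t(r)=k\}|$ satisfy $\sum_kT_{rk}=T$ for every $r$.

\section{High-probability Bounds}

We work under the hypotheses of \citet{wang26}.

\begin{assumption}[Lipschitz and Smooth]\label{as:smooth}
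For all $z$ and all $\mw,\mv\in\R^d$, we have $\|\nabla f(\mw;z)\|\le L$ and $\|\nabla f(\mw;z)-\nabla f(\mv;z)\|\le\beta\|\mw-\mv\|$.
\end{assumption}

\begin{assumption}[Bounded Loss at the Output]\label{as:bounded}
For all $S$, $J$ and $z$, we have $|f(\mw^{T+1};z)|\le M$.
\end{assumption}

\subsection{Convex Case}
Both theorems of this section are proved in Appendix~\ref{app:convex}.

\begin{theorem}[Stability of D-SGD]\label{thm:stab}
Let $f(\cdot;z)$ be convex for every $z$, and let Assumption~\ref{as:smooth} hold. If $0<\eta\le(1-\lambda)/\beta$, then for every fixed $J$, D-SGD is pointwise uniformly stable with
\[
\epsilon_{rk}=\frac{2L^2\eta T_{rk}}{m}\Big(1+\frac{\eta\beta\sqrt m}{1-\lambda}\Big),
\qquad\text{so that}\qquad
\bar\epsilon=2L^2\Big(\frac{\eta T}{mn}+\frac{1}{n\sqrt m}\cdot\frac{\eta^2\beta T}{1-\lambda}\Big).
\]
\end{theorem}

\begin{remark}
The mean $\bar\epsilon$ does not depend on $J$. We therefore need no concentration estimate for the counts $T_{rk}$. For larger stepsizes a trivial stability bound will suffice.
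\end{remark}

\begin{theorem}[Generalization of D-SGD]\label{thm:main}
Let $f(\cdot;z)$ be convex for every $z$, and let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold. Let $\eta>0$ and $\delta\in(0,1)$. Put $\kappa=1/(n\sqrt m)$ if $\eta\beta\le1-\lambda$, and $\kappa=1$ otherwise. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\big|R(\mw^{T+1})-R_S(\mw^{T+1})\big|\le M\sqrt{\frac{8\log(4/\delta)}{mn}}+16L^2\Big(\frac{\eta T}{mn}+\kappa\,\frac{\eta^2\beta T}{1-\lambda}\Big)\log(4/\delta).
\end{equation}
If $T=mn$ and $\eta=T^{-1/2}$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\big|R(\mw^{T+1})-R_S(\mw^{T+1})\big|\le16(M+L^2)\Big(1+\frac{\beta}{1-\lambda}\Big)\frac{\log(4/\delta)}{\sqrt{mn}}.
\end{equation}
\end{theorem}

\begin{remark}[Recovering the Original Statement]
A root mean square is at least the mean, and the counts of any worker sum to $T$. Hence \eqref{eq:Delta} gives
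\[
\varDelta\ge2L^2\Big(\frac{2\eta^2\beta T}{1-\lambda}+\frac{\eta T}{mn}\Big).
\]
Since $\kappa\le1$, the last term of \eqref{eq:main} is at most $8\varDelta\log(4/\delta)$. Also $\log(4/\delta)\le3\log(1/\delta)$ for $\delta\le1/2$. Thus \eqref{eq:main} implies \eqref{eq:source} for every stepsize when $mn\ge2$. For $mn=1$ the trivial bound $2M$ does so.

As usual, \eqref{eq:source} is read with $\delta$ bounded away from $1$. This is necessary: its right side tends to $0$ as $\delta\to1$, while the loss $f(\mw;z)=Mz$, with $z$ a fair sign, has error at least $M/(mn)$ for odd $mn$.
\end{remark}

\section{Concluding Remarks}
The high-probability bound for convex D-SGD follows from one count of fixed points and one linear recursion. The argument holds for each fixed array of indices, so it also covers sampling without replacement and cyclic orders.

\medskip
\noindent\textit{Limitations.} The constant in \eqref{eq:rate} depends on the spectral gap, as does \eqref{eq:source}, and we do not claim that this dependence is optimal. We do not revisit the other results of \citet{wang26}, on strongly convex and non-convex stability, optimization error and local models. Theorem~\ref{thm:gen} accepts any pointwise stability estimate for function values, but it does not give their bound for gradients.

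\appendix

\section{Technical Tools}\label{app:tools}

Given weights $c_1,\dots,c_N\ge0$, write $c(B)=\sum_{i\in B}c_i$ for $B\subseteq[N]$. The first lemma is a weighted form of the inequality of \citet{simes86}; see \citet[Theorem~4.1]{br08}. We include the leave-one-out proof that is standard in multiple testing.

\begin{lemma}\label{lem:simes}
Let $V_1,\dots,V_N>0$ be independent, with $\Prb(V_i\le s)\le2s$ for all $s\ge0$. Call $B\subseteq[N]$ \emph{admissible} if $V_i\le c(B)$ for every $i\in B$. Then a nonempty admissible set exists with probability at most $2c([N])$.
\end{lemma}

\begin{proof}
A union of admissible sets is admissible, so there is a largest one, $B$, possibly empty. Let $B_i$ be the largest admissible set after $V_i$ is replaced by $0$. It is independent of $V_i$ and contains $B\cup\{i\}$. If $i\in B$, then $V_i\le c(B)\le c(B_i)$. So $B_i$ is admissible for the original variables, and $B_i=B$. It follows that
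\[
\I_{[B\ne\emptyset]}\le\sum_{i:\,c_i>0}\frac{c_i}{c(B_i)}\,\I_{[V_i\le c(B_i)]}.
\]
Indeed, if $B\neq\emptyset$, then $c(B)>0$ and the terms with $i\in B$ add up to $1$. Conditionally on $B_i$, the $i$-th term has mean at most $2c_i$.
\end{proof}

The second lemma is our version of the fixed-point count of \citet{nn26a}.

\begin{lemma}\label{lem:cube}
Let $h_1,\dots,h_N:\{\pm1\}^N\to\R$. Suppose that flipping coordinate $j$ changes each $h_i$ by at most $c_j$, and that $c([N])\le1/4$. Then
\begin{equation}\label{eq:cube}
\sum_{x\in\{\pm1\}^N}\ \prod_{i=1}^N\frac{e^{x_ih_i(x)}}{2\cosh h_i(x)}\le2.
\end{equation}
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_N$ be independent with distribution function $\sigma(a)=e^a/(2\cosh a)$. This law is continuous and symmetric. Put
\[
V_i(x)=x_i\big(h_i(x)-U_i\big),\qquad\text{so that}\qquad\Prb\big(V_i(x)>s\big)=\sigma\big(x_ih_i(x)-s\big).
\]
Call $x$ \emph{fixed} if $V_i(x)>0$ for all $i$, that is, if $x_i=\operatorname{sign}(h_i(x)-U_i)$ for all $i$. The left side of \eqref{eq:cube} equals $\sum_x\Prb(x\text{ is fixed})$.

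Condition on the event that a given $x$ is fixed. This is a product event, so the $V_i(x)$ remain independent, and they are now positive. Since $(\log\sigma)'=1-\tanh\le2$, for $s\ge0$ we have
\[
\Prb\big(V_i(x)\le s\mid x\text{ is fixed}\big)=1-\frac{\sigma(x_ih_i(x)-s)}{\sigma(x_ih_i(x))}\le1-e^{-2s}\le2s.
\]
Suppose that $y\ne x$ is also fixed, and let $B=\{i:y_i=-x_i\}$. For every $i\in B$,
\[
V_i(x)<V_i(x)+V_i(y)=x_i\big(h_i(x)-h_i(y)\big)\le c(B).
\]
So $B$ is a nonempty admissible set for the variables $V_i(x)$. By Lemma~\ref{lem:simes}, the conditional probability that such a set exists is at most $1/2$. Therefore
\[
\Prb(x\text{ is fixed})\le2\,\Prb(x\text{ is the only fixed point}).
\]
The events on the right are disjoint for different $x$. Summing over $x$ proves \eqref{eq:cube}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\begin{proof}
We may assume $M>0$. Write $G(S)=R(\A(S))-R_S(\A(S))$. We use the classical ghost sample. Draw $2N$ independent examples $Z_i^{+},Z_i^{-}$ from $\mathcal D$. For $x\in\{\pm1\}^N$, let $S^x=(Z_1^{x_1},\dots,Z_N^{x_N})$ and
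\[
g_i(x)=f\big(\A(S^x);Z_i^-\big)-f\big(\A(S^x);Z_i^+\big).
\]
For each $x$, the sample $S^x$ has the law of $S$, and
\[
\sum_ix_ig_i(x)=\sum_i\Big[f\big(\A(S^x);Z_i^{-x_i}\big)-f\big(\A(S^x);Z_i^{x_i}\big)\Big]
\]
has conditional mean $NG(S^x)$ given $S^x$. Apply Jensen's inequality for each $x$ and average over $x$. For every real $\theta$, this gives
\[
\E e^{\theta NG(S)}\le\E\Big[2^{-N}\sum_xe^{\theta\sum_ix_ig_i(x)}\Big].
\]

Now fix the $2N$ examples. We have $|g_i|\le2M$, and flipping $x_j$ changes each $g_i$ by at most $2\epsilon_j$. If $8|\theta|N\bar\epsilon\le1$, then Lemma~\ref{lem:cube} applies with $h_i=\theta g_i$ and $c_j=2|\theta|\epsilon_j$. Since $\cosh h_i\le e^{h_i^2/2}\le e^{2\theta^2M^2}$, we obtain
\begin{equation}\label{eq:mgf}
\E e^{\theta NG(S)}\le2e^{2N\theta^2M^2}\qquad\text{whenever }8|\theta|N\bar\epsilon\le1.
\end{equation}
Let $\ell=\log(4/\delta)$ and define $\theta$ by $1/\theta=8N\bar\epsilon+M\sqrt{2N/\ell}$. Use Markov's inequality and \eqref{eq:mgf} at $\theta$ and at $-\theta$. Outside an event of probability at most $4e^{-\ell}=\delta$,
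\[
|G(S)|\le2\theta M^2+\frac{\ell}{\theta N}\le M\sqrt{\frac{2\ell}{N}}+8\bar\epsilon\ell+M\sqrt{\frac{2\ell}{N}}.\qedhere
\]
\end{proof}

\section{Convex Case}\label{app:convex}

We view $y\in\R^{md}$ as $m$ blocks $y(1),\dots,y(m)\in\R^d$. Write $y=y^\parallel+y^\perp$, where $y^\parallel$ is the orthogonal projection onto the vectors with equal blocks. The matrix $P\otimes I_d$ is the identity on that subspace. It preserves the orthogonal complement and has norm $\lambda$ there.

\subsection{Proof of Theorem~\ref{thm:stab}}
\begin{proof}
Let $\mw^t(i)$ and $\mv^t(i)$ be the runs on two samples that differ only in position $(r,k)$. Let $D_t\in\R^{md}$ have blocks $\mw^t(i)-\mv^t(i)$.

\emph{Step 1: a linear recursion.} For a convex $\beta$-smooth function on $\R^d$, the difference $g=\nabla f(\mw;z)-\nabla f(\mv;z)$ satisfies $\|g\|^2\le\beta\langle g,\mw-\mv\rangle$ \citep[Theorem~2.1.5]{nesterov04}. Put $H=gg^\top/\langle g,\mw-\mv\rangle$, or $H=0$ if $g=0$. Then $g=H(\mw-\mv)$ and $0\preceq H\preceq\beta I$. Apply this at each worker, taking for $z$ the example used by the first run. Subtracting the two updates \eqref{eq:dsgd} gives
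\begin{equation}\label{eq:linear}
D_{t+1}=Q_tD_t+\eta E_t,\qquad Q_t=P\otimes I_d-\eta H_t,\qquad D_1=0.
\end{equation}
Here $H_t$ is block diagonal with $0\preceq H_t\preceq\beta I$. The vector $E_t$ is zero unless $j_t(r)=k$. In that case it is supported on block $r$, where it is a difference of two gradients at $\mv^t(r)$, so $\|E_t\|\le2L$. The matrix $Q_t$ is symmetric with spectrum in $[-\lambda-\eta\beta,1]\subseteq[-1,1]$. Hence $\|Q_t\|\le1$.

\emph{Step 2: running it backwards.} Fix a unit vector $u\in\R^d$. Set $y_T=\frac1m(u,\dots,u)$ and $y_{t-1}=Q_ty_t$. By \eqref{eq:linear}, $\langle y_t,D_{t+1}\rangle=\langle y_{t-1},D_t\rangle+\eta\langle y_t,E_t\rangle$. Summing over $t$ gives
\begin{equation}\label{eq:dual}
\langle u,\mw^{T+1}-\mv^{T+1}\rangle=\eta\sum_{t=1}^T\langle y_t,E_t\rangle\le2L\eta\,T_{rk}\max_t\|y_t(r)\|.
\end{equation}
We have $\|y_t\|\le\|y_T\|=1/\sqrt m$, so each of the $m$ equal blocks of $y_t^\parallel$ has norm at most $1/m$. Moreover $y_T^\perp=0$ and $\|y_{t-1}^\perp\|\le\lambda\|y_t^\perp\|+\eta\beta/\sqrt m$. Summing the geometric series,
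\[
\|y_t(r)\|\le\frac1m+\|y_t^\perp\|\le\frac1m+\frac{\eta\beta}{(1-\lambda)\sqrt m}.
\]
Insert this in \eqref{eq:dual}, maximize over $u$, and multiply by the Lipschitz constant $L$. This gives the stated $\epsilon_{rk}$. The formula for $\bar\epsilon$ follows from $\sum_kT_{rk}=T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Since $J$ is independent of $S$, we may fix $J$. If $\eta\beta\le1-\lambda$, then \eqref{eq:main} follows from Theorems~\ref{thm:gen} and~\ref{thm:stab}. Suppose $\eta\beta>1-\lambda$. Since $P$ is doubly stochastic, the average $\mw^t$ moves by at most $\eta L$ in each step. Any two outputs are therefore within $2\eta LT$ of each other, and we may take
\[
\epsilon_{rk}=2L^2\eta T\le\frac{2L^2\eta^2\beta T}{1-\lambda}.
\]
Theorem~\ref{thm:gen} again gives \eqref{eq:main}.

Now let $T=mn$, $\eta=T^{-1/2}$ and $\ell=\log(4/\delta)>1$. If $\eta\beta\le1-\lambda$, the right side of \eqref{eq:main} equals
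\[
\frac1{\sqrt{mn}}\Big[M\sqrt{8\ell}+16L^2\Big(1+\frac{\beta}{(1-\lambda)\sqrt n}\Big)\ell\Big].
\]
Otherwise $\sqrt{mn}<\beta/(1-\lambda)$, and the error is at most $2M\le2M\beta/\big((1-\lambda)\sqrt{mn}\big)$. In both cases \eqref{eq:rate} follows.
\end{proof}

\subsection{Discussion of Varying Stepsizes}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that the stability estimate of \citet{wang26} for stepsizes $\eta_t\le2/\beta$ can also be read from \eqref{eq:linear}, which holds with $\eta_t$ in place of $\eta$. The argument is that of \citet{sun21} and \citet{wang26} in our notation.

Each block of $-H_tD_t+E_t$ is a difference of two gradients, so
\[
\|D_{t+1}^\perp\|\le\lambda\|D_t^\perp\|+2\eta_tL\sqrt m.
\]
The mean $\bar H_t$ of the diagonal blocks of $H_t$ satisfies $\|I-\eta_t\bar H_t\|\le1$. Splitting $D_t=D_t^\parallel+D_t^\perp$ and averaging the blocks of \eqref{eq:linear} therefore gives
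\[
\|\mw^{t+1}-\mv^{t+1}\|\le\|\mw^t-\mv^t\|+\frac{\eta_t\beta}{\sqrt m}\|D_t^\perp\|+\frac{2\eta_tL}{m}\I_{[j_t(r)=k]}.
\]
Unrolling both recursions, we may take
\[
\epsilon_{rk}=2\beta L^2\sum_{t=1}^T\eta_t\sum_{q=1}^{t-1}\eta_q\lambda^{t-q-1}+\frac{2L^2}{m}\sum_{t=1}^T\eta_t\I_{[j_t(r)=k]}.
\]
This is their estimate with the first constant halved, and Theorem~\ref{thm:gen} applies to it directly.

\begin{thebibliography}{99}

\bibitem[Blanchard and Roquain(2008)]{br08}
G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics}, 2:963--992, 2008.

\bibitem[Bousquet and Elisseeff(2002)]{be02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Bousquet et~al.(2020)]{bkz20}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, pages 610--626, 2020.

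\bibitem[Fan and Lei(2024)]{fl24}
J.~Fan and Y.~Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. \emph{Applied and Computational Harmonic Analysis}, 2024.

\bibitem[Feldman and Vondr\'ak(2019)]{fv19}
V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem[Hardt et~al.(2016)]{hrs16}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Le~Bars et~al.(2024)]{lebars24}
B.~Le~Bars, A.~Bellet, M.~Tommasi, K.~Scaman, and G.~Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. In \emph{ICML}, 2024. arXiv:2306.02939.

\bibitem[Lian et~al.(2017)]{lian17}
X.~Lian, C.~Zhang, H.~Zhang, C.-J.~Hsieh, W.~Zhang, and J.~Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In \emph{NeurIPS}, 2017.

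\bibitem[Nedi\'c and Ozdaglar(2009)]{no09}
A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

\bibitem[Nesterov(2004)]{nesterov04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nguyen-Cung and Nguyen(2026a)]{nn26a}
T.~Nguyen-Cung and B.~T.~Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem[Nguyen-Cung and Nguyen(2026b)]{nn26b}
T.~Nguyen-Cung and B.~T.~Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Richards and Rebeschini(2020)]{rr20}
D.~Richards and P.~Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Simes(1986)]{simes86}
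R.~J.~Simes. An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 73(3):751--754, 1986.

\bibitem[Sun et~al.(2021)]{sun21}
T.~Sun, D.~Li, and B.~Wang. Stability and generalization of the decentralized stochastic gradient descent. In \emph{AAAI}, 2021. arXiv:2102.01302.

\bibitem[Wang et~al.(2026)]{wang26}
J.~Wang, P.~Luo, Z.~Wen, D.~Li, and T.~Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026.

\bibitem[Yuan et~al.(2016)]{yly16}
K.~Yuan, Q.~Ling, and W.~Yin. On the convergence of decentralized gradient descent. \emph{SIAM Journal on Optimization}, 26(3):1835--1854, 2016.

\bibitem[Zeng and Lei(2025)]{zl25}
S.~Zeng and Y.~Lei. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. In \emph{ICML}, 2025.

\end{thebibliography}

\end{document}
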